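\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Bc}{{\mathcal{B}^{\mathrm c}}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PU}{P^{\mathrm U}}
\newcommand{\Col}{C^{\mathrm{ol}}}
\newcommand{\Ccl}{C^{\mathrm{cl}}}
\newcommand{\hub}{\mathrm{hub}}
\allowdisplaybreaks

\title{Covert Secret Key Generation over Networks with Independent Noises: Open-Loop Capacity and the Price of Coordination}
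\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study covert secret key generation over a memoryless network with any number of terminals, each of which may transmit, receive and speak on a public channel. All outputs, including the warden's, are conditionally independent given the inputs, and the usual conditions for the square-root law are assumed. For open-loop protocols, which read the channel outputs only after the last transmission, we determine the capacity region for keys between a hub and all other terminals, and the capacity of a key for any group of terminals. Both are given by a weighted graph of secret links, in which transmitters do not interfere and each pulse counts in full for every terminal that hears it. The result covers finite-alphabet and Gaussian networks. In particular, the outer bound of Zhang, Zhou and Zhang (2025) for the multiple access channel is attained once the receiver may speak. For fully adaptive protocols over finite alphabets, we prove a single-letter outer bound that charges secret key for every simultaneous transmission. It shows that open-loop protocols are optimal when there is one transmitter, and for two-user multiple access channels whose warden detects activity sufficiently well. The bound is also tight for a class of orthogonal multiple access channels on which adaptation can strictly help.
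\end{abstract}

\section{Introduction}
In secret key generation \cite{AC,Maurer}, terminals use a noisy channel and a public discussion to agree on random bits that an eavesdropper cannot learn. Csisz\'ar and Narayan found the multiterminal key capacity for sources \cite{CN04} and for channels with one transmitter \cite{CN08}, when the eavesdropper sees only the discussion. A particularly simple source is the \emph{pairwise independent network} \cite{PIN,NN,LaiHo}, where key generation becomes a problem about cuts and packings in a graph. Channels with several transmitters are harder, because signals interfere and feedback can correlate the inputs. The general single-letter bounds for such channels do not match \cite{CN13,TW,GK}.

Covertness adds the requirement that a warden, Willie, cannot tell whether the channel is being used. It typically limits the number of bits in $n$ channel uses to order $\sqrt n$ \cite{Bash,WWZ,Bloch}. Tahmasbi and Bloch \cite{TB17,TB20} introduced \emph{covert secret key (CSK) generation} for one transmitter and one receiver. When the outputs of the receiver and of Willie are conditionally independent, they showed that secrecy costs nothing: with a public message from the receiver, the key can be as long as the longest covert message.

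Zhang, Zhou and Zhang \cite{ZZZ} began the multiterminal theory with the two-user multiple access channel (MAC). They identified an obstacle to using the point-to-point scheme. Reversing a MAC produces a broadcast channel (BC), and the receiver would have to extract separate keys for two users from one sequence \cite[Remark 1]{ZZZ}. They therefore kept the receiver silent. Their inner bound subtracts Willie's information from the receiver's, and it vanishes when Willie has the better channel. Their outer bound has no such subtraction. They asked for tight multiterminal results and for an extension to continuous channels, and whether time division is optimal for CSK generation over a BC.

We remove this obstacle and take up the three questions in the setting where receivers may speak. The method is not specific to the MAC. It turns any network with conditionally independent outputs into a pairwise independent network.

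\subsection{Main Contributions}
Our first result concerns \emph{open-loop} protocols, which allow unlimited interactive discussion but do not read channel outputs until transmission has ended. Under absolute continuity and non-redundancy of the innocent input, Theorem~\ref{thm:main} gives the exact CSK capacity region for keys between a hub and the other terminals, with arbitrary relaying. It also gives the exact CSK capacity of any group, with the remaining terminals as helpers. Theorem~\ref{thm:gauss} does the same for Gaussian networks. For the MAC we obtain the outer bound of \cite{ZZZ}. For the binary-input BC we obtain a box, so time division is strictly suboptimal whenever two receivers have positive capacity.

In the achievability proof, each transmitter hops among time slots according to a private schedule. It later sends the schedule to its receivers, encrypted with a short key produced by the same protocol. The receivers then see almost orthogonal transmissions, while Willie sees their average. No key is shared in advance. Hidden coordination was earlier shown to outperform public time sharing for covert two-way communication \cite{EKNB}. Extracting the key from the receiver's sequence follows \cite{TB17}, and the final step on the graph follows \cite{CN04,PIN,NN,LaiHo}.

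Our second result concerns \emph{closed-loop} protocols, in which inputs may depend on past outputs. Terminals can then use keys already generated to transmit simultaneously. Theorem~\ref{thm:outer} bounds the gain by charging a price $\gamma$ in key for each simultaneous transmission, where $\gamma$ depends only on Willie's channel. The proof uses the fractional partitions of \cite{CN08,CN13} and the auxiliary receiver method of \cite{GK}. The new step is to choose an auxiliary receiver that detects only activity and to control its output by covertness. Corollary~\ref{cor:tight} gives conditions under which the open-loop formulas hold for all protocols. Theorem~\ref{thm:price} gives a class of MACs for which the price is exact and feedback can help. We do not determine the closed-loop capacity of every network.

\subsection{Organization of the Paper}
Section~\ref{sec:model} defines the problem, and Section~\ref{sec:results} states and discusses the results. Sections~\ref{sec:ach} and~\ref{sec:conv} contain the achievability and converse arguments. Section~\ref{sec:concl} lists open problems. The appendices prove the lemmas and the remaining results.

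\section{Problem Formulation}\label{sec:model}
\subsection*{Notation}
Logarithms are natural unless a base is shown, and $[a]:=\{1,\dots,a\}$. We write $D(P\|Q)$, $\chi^2(P\|Q)$ and $V(P,Q)$ for the KL divergence, the chi-squared divergence and the total variation (TV) distance. The uniform distribution on a set clear from context is $\PU$, and $H_b$ is the binary entropy. A sequence is \emph{negligible} if it is $n^{-\omega(1)}$. We use the inequalities of Bernstein and Hoeffding \cite{BLM}. For distributions on a finite set $\Omega$, coupling and Fano's inequality give
\begin{align}
|H(P)-H(P')|\le V(P,P')\log|\Omega|+H_b(V(P,P')).\label{eq:cont}
\end{align}

\subsection{Covert Secret Key Generation}
The terminals form the set $\cU=[m]$, where $m\ge2$. Terminal $i$ has an input alphabet $\mathcal X_i$, which contains the innocent symbol $0$, and an output alphabet $\mathcal Y_i$. A one-letter alphabet models a terminal that cannot transmit or cannot receive. At least one terminal can transmit. All alphabets are finite, except in the Gaussian model of Theorem~\ref{thm:gauss}. For a joint input $x=(x_1,\dots,x_m)$, the memoryless channel is
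\begin{align}
W(y_1,\dots,y_m,z|x)=Q_x(z)\prod_{j\in\cU}P_{j,x}(y_j),\label{eq:channel}
\end{align}
where $z$ is Willie's output. Writing $0$ also for the all-innocent input, we assume that
\begin{align}
P_{j,x}\ll P_{j,0}\ \text{ and }\ Q_x\ll Q_0\ \text{ for all }j,x,\qquad Q_0\notin\operatorname{conv}\{Q_x:x\neq0\}.\label{eq:assume}
\end{align}
After deleting unused letters, $P_{j,0}$ and $Q_0$ have full support. The channels of \cite{ZZZ} satisfy \eqref{eq:channel} and \eqref{eq:assume}.

A \emph{demand} is a finite family of groups $\cA_k\subseteq\cU$ with $|\cA_k|\ge2$. Group $\cA_k$ wants a key in $[M_k]$.

\begin{definition}\label{def:protocol}
A \emph{closed-loop protocol} $\cC$ with $n$ channel uses operates as follows.
\begin{itemize}
\item The terminals start with mutually independent, finite-valued local randomness.
\item Before each channel use, and after the last one, they exchange finitely many public messages. The speakers and the finite message alphabets are fixed in advance.
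\item Each message and each channel input is a function of its sender's randomness, its sender's past outputs and the earlier public messages.
\item At the end, each member of $\cA_k$ computes an estimate of the $k$th key. The estimate of a designated member is denoted by $K_k$.
\end{itemize}
The protocol is \emph{open-loop} if no input, and no message sent before the last channel use, depends on a channel output.
\end{definition}

\begin{remark}
The protocols of \cite{ZZZ} are open-loop, with the further restriction that the receiver never speaks. The capacity-achieving scheme of \cite{TB17} is also open-loop.
\end{remark}

\subsection{Performance Metric}
Let $\bK$ collect the keys, $\bF$ the public messages and $\bZ$ Willie's outputs. Following \cite{ZZZ}, we require
\begin{align}
P_{\mathrm e}(\cC)&:=\Pr\{\text{some estimate of some key $K_k$ differs from }K_k\}\le\varepsilon_n,\label{eq:rel}\\
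S(\cC)&:=D(P_{\bK\bF\bZ}\|\PU\times P_{\bZ})\le\delta_n,\label{eq:sec}\\
L(\cC)&:=D(P_{\bZ}\|Q_0^n)\le\tau_n.\label{eq:cov}
\end{align}

\begin{definition}
A nonnegative tuple $(R_k)$ is achievable if a sequence of protocols satisfies \eqref{eq:rel}--\eqref{eq:cov} with $\varepsilon_n,\delta_n,\tau_n\to0$, $n\tau_n\to\infty$ and
\begin{align}
\liminf_{n\to\infty}\frac{\log M_k}{\sqrt{n\tau_n}}\ge R_k\quad\text{for every }k.
\end{align}
The closure of the set of achievable tuples is denoted by $\Col$ for open-loop protocols and by $\Ccl$ for closed-loop protocols.
\end{definition}

The \emph{hub demand} has $\cA_i=\{i,m\}$ for $i\in[m-1]$, and its regions are $\Col_\hub$ and $\Ccl_\hub$. This is the demand of \cite{ZZZ}, with terminal $m$ as the receiver. The \emph{group demand} has a single group $\cA$, and its largest rates are $\Col(\cA)$ and $\Ccl(\cA)$.

\begin{remark}
In \cite{TB20}, covertness is measured jointly on $(\bF,\bZ)$. The two metrics are related by
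\begin{align}
L(\cC)\le D(P_{\bF\bZ}\|\PU\times Q_0^n)\le S(\cC)+L(\cC).\label{eq:joint}
\end{align}
All protocols constructed below have $S(\cC)=o(\tau_n)$. Our results therefore also hold under the stricter joint metric.
\end{remark}

\section{Result and Discussions}\label{sec:results}
\subsection{Open-Loop Key Generation}
Call a joint input $x\ne0$ a \emph{pulse}, and let $\cS(x):=\{i:x_i\neq0\}$. The pulse is \emph{solo} if $|\cS(x)|=1$. For a nonnegative vector $\rho$ indexed by the pulses, let $|\rho|:=\sum_x\rho(x)$ and
\begin{align}
\chi(\rho)&:=\sum_z\frac{\big(\sum_x\rho(x)(Q_x(z)-Q_0(z))\big)^2}{Q_0(z)},\\
\Pi&:=\{\rho\ge0:\chi(\rho)\le2\},\qquad
\Pi_1:=\{\rho\in\Pi:\rho\text{ is supported on solo pulses}\}.
\end{align}
Let $\chi_{\min}$ and $\chi_{\max}$ be the extreme values of $\chi(\rho)$ over $|\rho|=1$. By \eqref{eq:assume}, $\chi_{\min}>0$. Hence $\Pi$ is compact, and $|\rho|\le\kappa:=\sqrt{2/\chi_{\min}}$ on $\Pi$.

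Each $\rho$ defines a graph on $\cU$ with edge weights
\begin{align}
c_{ij}(\rho):=c_{i\to j}(\rho)+c_{j\to i}(\rho),\qquad
c_{i\to j}(\rho):=\sum_{x:\,\cS(x)=\{i\}}\rho(x)D(P_{j,x}\|P_{j,0}).
\end{align}
A \emph{fractional partition} $\lambda$ gives weights $\lambda_\cB\ge0$ to the nonempty proper subsets of $\cU$, with $\sum_{\cB\ni i}\lambda_\cB=1$ for every $i$. For a nonempty set $\cS\subseteq\cU$, define
\begin{align}
\lambda[\cS]:=1-\sum_{\cB\supseteq\cS}\lambda_\cB\in[0,1].
\end{align}
If $\lambda$ is an ordinary partition, then $\lambda[\cS]$ indicates whether the partition splits $\cS$.

\begin{theorem}\label{thm:main}
For every network satisfying \eqref{eq:channel} and \eqref{eq:assume},
\begin{align}
\Col_\hub&=\bigcup_{\rho\in\Pi_1}\Big\{R\ge0:\ \sum_{i\in\cB}R_i\le\sum_{i\in\cB,\,j\notin\cB}c_{ij}(\rho)\ \text{ for all }\cB\subseteq[m-1]\Big\},\label{eq:hub}
\end{align}
and, for every group $\cA$,
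\begin{align}
\Col(\cA)&=\max_{\rho\in\Pi_1}\ \min_{\lambda:\,\lambda[\cA]=1}\ \sum_{i<j}\lambda[\{i,j\}]\,c_{ij}(\rho).\label{eq:group}
\end{align}
\end{theorem}
Sections~\ref{sec:ach} and~\ref{sec:conv} prove the two directions. Three consequences deserve comment.

Firstly, Willie's channel enters only through the constraint $\chi(\rho)\le2$. For fixed $\rho$, the formulas are those of a pairwise independent network. By \cite{PIN}, the minimum in \eqref{eq:group} is the minimum cut when $|\cA|=2$, and the fractional spanning tree packing number when $\cA=\cU$.

Secondly, consider a MAC, meaning that terminal $m$ does not transmit and the other terminals do not receive. Then \eqref{eq:hub} reduces to $R_i\le c_{i\to m}(\rho)$ for each $i$. With two binary users, this is exactly the outer bound of \cite[Theorem 1]{ZZZ}. With any number of binary users, it is the covert capacity region of \cite[Theorem 1]{AB}. Thus secrecy remains free for many users, however good Willie's channel is.

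Thirdly, consider a BC in which only the hub transmits, with alphabet $\{0,1\}$. The region is the box
\begin{align}
R_j\le\kappa D(P_{j,1}\|P_{j,0}),\quad j\in[m-1].
\end{align}
Every receiver obtains its point-to-point capacity at the same time, whereas time division reaches only the simplex spanned by these capacities. This answers the BC question of \cite{ZZZ} negatively when receivers may speak. For covert messages, in comparison, time division is optimal on some BCs \cite{TanLee} and not on others \cite{SW}.

We next consider the Gaussian network
\begin{align}
Y_j=\sum_{i\in\mathcal T}g_{ji}X_i+\Xi_j,\qquad Z=\sum_{i\in\mathcal T}h_iX_i+\Xi_0.\label{eq:gauss}
\end{align}
Here $\mathcal T\ne\emptyset$ is the set of transmitters, every $h_i$ is nonzero, and the noises are independent standard Gaussians. Inputs are real. Each terminal reads its outputs through a finite quantizer, which the protocol may choose arbitrarily finely.

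\begin{theorem}\label{thm:gauss}
For the network \eqref{eq:gauss}, the open-loop formulas \eqref{eq:hub} and \eqref{eq:group} hold with $c_{i\to j}=p_ig_{ji}^2/h_i^2$ for $i\in\mathcal T$ and $c_{i\to j}=0$ otherwise. The union and the maximum are over probability vectors $p$ on $\mathcal T$.
\end{theorem}
The proof is in Appendix~\ref{app:gauss}.

\begin{example}
Let $\mathcal T=\cU$, $g_{ji}=g$ and $h_i=h$. The two cuts $\{1\}$ and $\{2\}$ have average weight at most $mg^2/(2h^2)$. The choice $p_1=p_2=1/2$ supports a flow of this value between terminals $1$ and $2$. Hence $\Col(\{1,2\})=mg^2/(2h^2)$. The capacity grows linearly in the number of helpers, although the helpers never use the noisy channel to transmit.
\end{example}

\subsection{Closed-Loop Key Generation}
An \emph{activity detector} is a channel from Willie's output to a finite set that maps all $Q_x$ with $x\ne0$ to the same distribution $\tilde Q_1$. Let $\tilde Q_0$ be the image of $Q_0$, and define the \emph{price of coordination} as
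\begin{align}
\gamma:=\sup_{\text{activity detectors}}D(\tilde Q_1\|\tilde Q_0).
\end{align}
We have $\gamma>0$ exactly when $Q_0$ lies outside the linear span of $\{Q_x:x\ne0\}$, which is an assumption of \cite{ZZZ}. Indeed, in that case some function $\phi$ has mean zero under every $Q_x$ with $x\ne0$, and nonzero mean under $Q_0$. A detector then outputs $1$ with probability $1/2+\eta\phi(z)$ for a small $\eta>0$. Conversely, if $Q_0$ is in the span, the coefficients sum to one and every detector has $\tilde Q_0=\tilde Q_1$.

Let $x\setminus\cB$ be $x$ with the coordinates in $\cB$ set to $0$, and define
\begin{align}
D_\cB(x):=\sum_{j\notin\cB}D(P_{j,x}\|P_{j,x\setminus\cB}).
\end{align}
This can be infinite if $x$ is not solo. We use the convention $0\cdot\infty=0$.

\begin{theorem}\label{thm:outer}
Assume \eqref{eq:channel} and \eqref{eq:assume}, and fix any demand. For every $R\in\Ccl$ there is a $\rho\in\Pi$ such that, for all fractional partitions $\lambda$,
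\begin{align}
\sum_k\lambda[\cA_k]R_k+\gamma\sum_{x\ne0}\rho(x)\lambda[\cS(x)]\le\sum_{x\ne0}\rho(x)\sum_\cB\lambda_\cB D_\cB(x).\label{eq:outer}
\end{align}
If $R\in\Col$, then $\rho$ can be taken in $\Pi_1$.
\end{theorem}
The proof is in Section~\ref{sec:conv}. The two terms on the left have the same form. A pulse sent jointly by a set $\cS$ counts as an extra demand for $\gamma$ nats of key for the group $\cS$.

Let $d:=\max_{x,\cB}D_\cB(x)$ and $\nu:=\sqrt{\chi_{\max}/\chi_{\min}}$. The number $d$ depends only on the legitimate channels, while $\gamma$, $\kappa$ and $\nu$ depend only on Willie's.

\begin{corollary}\label{cor:tight}
Assume \eqref{eq:channel} and \eqref{eq:assume}.
\begin{enumerate}[i)]
\item If only one terminal can transmit, then $\Ccl_\hub=\Col_\hub$, and $\Ccl(\cA)=\Col(\cA)$ for every $\cA$.
\item For a two-user MAC with $\gamma\ge(1+\nu)d$, we have $\Ccl_\hub=\Col_\hub$.
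\item For a MAC with any number of users, $\Ccl_\hub=\Col_\hub$ if $\gamma\ge d$ and $\sum_zQ_x(z)Q_{x'}(z)/Q_0(z)\ge1$ for all pulses $x,x'$.
\item For every network with $\gamma>0$ and every group $\cA$,
\begin{align}
0\le\Ccl(\cA)-\Col(\cA)\le m(m+\nu)\kappa\,d^2/\gamma.
\end{align}
\end{enumerate}
\end{corollary}
The proof is in Appendix~\ref{app:cor}. By Claim ii), for every warden allowed in \cite{ZZZ} and every legitimate channel with $d$ small enough, the outer bound of \cite{ZZZ} is the capacity region under unrestricted interaction. The inner bound of \cite{ZZZ} contains only the origin in this regime, because $d\le\gamma\le D(Q_x\|Q_0)$ for every pulse $x$.

The next theorem shows that the price in \eqref{eq:outer} cannot be raised in general. Call Willie \emph{saturating} if $Q_x=Q_1$ for all pulses $x$. In this case $\gamma=D(Q_1\|Q_0)$ and $\kappa=\sqrt{2/\chi^2(Q_1\|Q_0)}$.

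\begin{theorem}\label{thm:price}
Consider a MAC satisfying \eqref{eq:channel} and \eqref{eq:assume} with a saturating warden. Suppose that the hub observes each user $i$ through a separate, independent channel $W_i$. Suppose also that $d_i:=\max_aD(W_i(\cdot|a)\|W_i(\cdot|0))$ is positive, and that $W_i(\cdot|0)$ is a mixture of the distributions $W_i(\cdot|a)$ attaining this maximum. Then
\begin{align}
\Ccl_\hub=\bigcup_p\Big\{R\ge0:\ R_i\le\kappa\sum_{\cS\ni i}p_\cS\big(d_i-\gamma\mathbf 1\{|\cS|\ge2\}\big)\ \text{ for all }i\in[m-1]\Big\},\label{eq:price}
\end{align}
where $p$ ranges over distributions on the nonempty subsets of $[m-1]$.
\end{theorem}
The proof is in Appendix~\ref{app:price}. The hypothesis on $W_i$ holds, for instance, when two nonzero symbols pass through a binary symmetric channel of positive capacity and silence produces a fair bit. If all $d_i$ are equal, the largest sum rate is $\kappa d_1$ in open loop and $\kappa\max\{d_1,(m-1)(d_1-\gamma)\}$ in closed loop. Feedback then increases the sum rate if and only if $\gamma<d_1(m-2)/(m-1)$.

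\begin{example}\label{ex:binary}
The gain from feedback is unbounded even with two binary users. Take a saturating warden with $\gamma<0.1$. Let the hub's output be Bernoulli, with parameter $1/2$ when no user sends $1$, parameter $1/2+\epsilon$ when exactly one does, and parameter $0$ when both do. By Theorem~\ref{thm:main}, the open-loop rates are $O(\epsilon^2)$. Appendix~\ref{app:price} shows that $R_1=R_2=\kappa(0.11-\gamma)$ is in $\Ccl_\hub$ for every $\epsilon\in(0,1/2)$. Claim ii) of Corollary~\ref{cor:tight} therefore needs a condition on the channels.
\end{example}

\section{Achievability Proof of Theorem \ref{thm:main}}\label{sec:ach}
We first define the channel inputs and bound Willie's divergence. An auxiliary scheme then produces an independent key on each link of the graph. Finally, we convert the link keys into the demanded keys.

\subsection{Covert Process}
Fix $\rho\ge0$ supported on solo pulses, a power of two $G\ge2$, and a sequence $\alpha=\alpha_n=\Theta(1/(\sqrt n\log n))$. Set
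\begin{align}
T:=\lceil n^{1/4}\rceil,\qquad T_0:=\lceil n^{1/8}\rceil,\qquad \ell:=\lfloor n/(mT_0+GT)\rfloor,
\end{align}
so that $\ell GT=(1-o(1))n$. A \emph{slot} consists of $\ell$ channel uses. Let $ae_i$ be the solo pulse in which terminal $i$ sends $a$. When terminal $i$ is \emph{active} in a slot, it sends i.i.d.\ symbols, using each $a\ne0$ with probability $G\alpha\rho(ae_i)$. Otherwise it sends $0$.

\begin{definition}[Hopping process]\label{def:hop}
Transmission begins with $mT_0$ preamble slots, of which $T_0$ belong to each terminal. Only the owner of a preamble slot is active in it. These are followed by $T$ frames of $G$ slots each. Terminal $i$ privately draws a uniform \emph{schedule} $\sigma_i\in[G]^T$, and in frame $f$ it is active only in slot $\sigma_i(f)$. Any remaining channel uses are idle.
\end{definition}

\begin{lemma}\label{lem:covert}
The hopping process satisfies $D(P_\bZ\|Q_0^n)\le\frac12n\alpha^2(\chi(\rho)+o(1))$.
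\end{lemma}
The proof is in Appendix~\ref{app:covert}. The leading term does not depend on $G$, so collisions can be made rare at no first-order cost in covertness.

\subsection{Auxiliary Coding Scheme}
Call an ordered pair $(i,j)$ of distinct terminals a \emph{link} if $c_{i\to j}(\rho)>0$. The scheme uses two operations.

\emph{Flattening.} Terminal $j$ divides $[0,1)$ into intervals of lengths $P_{j,0}(y)$. On receiving $y$, it samples the first $b$ binary digits of a uniform point in the interval of $y$. Call the result $\tilde Y_j$, and let $\tilde P_{j,x}$ be its law under input $x$. Then $\tilde P_{j,0}=\PU$. Under input $x$, the point has the bounded density $P_{j,x}(y)/P_{j,0}(y)$ on the interval of $y$. At most $|\mathcal Y_j|$ of the $2^b$ dyadic cells meet more than one interval. Therefore
\begin{align}
\lim_{b\to\infty}D(\tilde P_{j,x}\|\PU)=D(P_{j,x}\|P_{j,0}).\label{eq:flat}
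\end{align}

\emph{Hashing.} To extract $q$ bits from a string $\bv$ of $N$ bits, a terminal multiplies $\bv$ by a fixed binary matrix with $N-T$ rows. It keeps the last $q$ bits of the product and publishes the others. Each string has its own matrix.

After the hopping process, the terminals hold three rounds of discussion, each carried out for all links $(i,j)$.
\begin{enumerate}
\item Terminal $j$ forms a string from its flattened outputs in the preamble slots of $i$. From this string it extracts a \emph{seed} of $T\log_2G$ bits.
\item Terminal $i$ decodes the seed, using its own inputs. It publishes the binary representation of $\sigma_i$ added modulo two to the decoded seed.
\item Terminal $j$ decrypts the schedules on its incoming links. For the link $(i,j)$ it forms a string with one piece per frame. The piece for frame $f$ is its flattened output in slot $\sigma_i(f)$. If another terminal with a link to $j$ chose that slot, the piece consists of fresh uniform bits instead. From this string it extracts a \emph{link key}, which $i$ then decodes.
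\end{enumerate}

\begin{lemma}\label{lem:link}
For every $\theta\in(0,1)$, one can choose constants $G$ and $b$, matrices and decoders so that the following holds. Each link $(i,j)$ obtains a key of $\lfloor\theta n\alpha c_{i\to j}(\rho)/\log2\rfloor$ bits. The discussion has $O(n)$ bits. The error probability and $V(P_{\bK\bF\bZ},\PU\times P_\bZ)$ are negligible, where $\bK$ collects the link keys.
\end{lemma}
The proof is in Appendix~\ref{app:link}.

\subsection{Key Generation Scheme}\label{sec:final}
Fix $\rho\in\Pi_1$ and $\theta\in(0,1)$, and set $\tau_n:=n\alpha^2$, so that $\sqrt{n\tau_n}=n\alpha$. Apply Lemmas~\ref{lem:covert} and~\ref{lem:link} to $\theta\rho$. Since $\chi(\theta\rho)<2$, the constraint \eqref{eq:cov} holds for large $n$. Regard each bit of a link key as an edge of an undirected multigraph on $\cU$. The number of edges between $i$ and $j$ is
\begin{align}
e_{ij}=\theta^2n\alpha c_{ij}(\rho)/\log2-O(1).
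\end{align}

For the hub demand, let $R$ satisfy the inequalities in \eqref{eq:hub} for this $\rho$. For large $n$, the integers $q_i:=\lfloor\theta^3n\alpha R_i/\log2\rfloor$ satisfy $\sum_{i\in\cB}q_i\le\sum_{i\in\cB,j\notin\cB}e_{ij}$ for all $\cB\subseteq[m-1]$. Join a new vertex to each $i$ by $q_i$ edges. The max-flow min-cut theorem gives edge-disjoint paths to the hub, of which $q_i$ start at $i$. On each path, every interior terminal publishes the sum of its two edge bits. The hub recovers the first bit of the path, which becomes a bit of $K_i$.

For the group demand, we use communication for omniscience \cite{CN04,NN}. Let $e(\cB)$ be the number of edges inside $\cB$. Let $(s_i)$ minimize $\sum_is_i$ subject to $\sum_{i\in\cB}s_i\ge e(\cB)$ for all nonempty $\cB\not\supseteq\cA$. The singleton constraints give $s_i\ge0$, and linear programming duality gives
\begin{align}
e(\cU)-\sum_is_i=\min_{\lambda:\,\lambda[\cA]=1}\Big(e(\cU)-\sum_\cB\lambda_\cB e(\cB)\Big)=\min_{\lambda:\,\lambda[\cA]=1}\sum_{i<j}\lambda[\{i,j\}]e_{ij}.\label{eq:lp}
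\end{align}
For each terminal $i$, draw $\lceil s_i\rceil+m$ independent uniform parity checks on its incident edges. Consider a nonzero edge vector whose support touches exactly the vertices in a set $\cB\not\supseteq\cA$. It passes all checks with probability at most $2^{-e(\cB)-m}$. There are at most $2^{e(\cB)}$ such vectors for each $\cB$, and fewer than $2^m$ sets $\cB$. We can therefore fix checks that no such vector passes.

Every member of $\cA$ can now recover all edge bits from its own edges and the parities, since the difference of two solutions would pass all checks without touching that member. The terminals publish a maximal linearly independent subset of the parities. Extend this subset to a basis of the linear forms, and let the added forms be the key. Its length in bits is at least \eqref{eq:lp} minus $m(m+1)$.

In both constructions, the new messages and the final keys are the image of the edge bits under a surjective linear map. Such a map preserves uniformity. Hence the final protocol has negligible error probability and negligible $v:=V(P_{\bK\bF\bZ},\PU\times P_\bZ)$. Apply \eqref{eq:cont} for each value of $\bZ$ and use the concavity of $H_b$ to obtain
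\begin{align}
S(\cC)\le O(n)\,v+H_b(v),\label{eq:tvkl}
\end{align}
which is negligible. The protocol is open-loop. Letting $\theta\to1$ completes the achievability proof.

\section{Converse Proofs of Theorems \ref{thm:main} and \ref{thm:outer}}\label{sec:conv}
We prove Theorem~\ref{thm:outer} and then specialize it. Fix a sequence of protocols achieving $R$. Let $X_t$ be the joint input at time $t$, and define
\begin{align}
w:=\sqrt{n\tau_n},\qquad \pi_n(x):=\sum_{t=1}^n\Pr\{X_t=x\}\quad(x\ne0).
\end{align}
The average law of Willie's output is $\bar Q=Q_0+\frac1n\sum_x\pi_n(x)(Q_x-Q_0)$. The chain rule and convexity give $nD(\bar Q\|Q_0)\le\tau_n$. Thus $\bar Q\to Q_0$, so $D(\bar Q\|Q_0)=(\frac12+o(1))\chi^2(\bar Q\|Q_0)$ and $\chi(\pi_n/w)\le2+o(1)$. We pass to a subsequence on which $\pi_n/w\to\rho\in\Pi$.

Let $\tilde Z_t$ be obtained from $Z_t$ through a fixed memoryless channel that maps $Q_0$ to $\tilde Q_0$. Let $\bF_{<t}$ denote the messages sent before channel use $t$. Expand the middle term of \eqref{eq:joint} by the chain rule in chronological order, after data processing. All terms are nonnegative, so
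\begin{align}
\sum_{t=1}^n\Delta_t\le\delta_n+\tau_n,\qquad\text{where }\Delta_t:=\E\, D\big(P_{\tilde Z_t|\bF_{<t}\tilde Z^{t-1}}\big\|\tilde Q_0\big).\label{eq:Delta}
\end{align}

Now take this channel to be an activity detector, and write $\tilde\gamma:=D(\tilde Q_1\|\tilde Q_0)$. At any moment of the protocol, let $O_i$ consist of the randomness and past outputs of terminal $i$. Let $E$ consist of the past public messages and past detector outputs. For a fractional partition $\lambda$, define
\begin{align}
J(O|E):=H(O_\cU|E)-\sum_\cB\lambda_\cB H(O_\cB|O_\Bc,E).
\end{align}
Initially $J=0$. Moreover, $J\ge0$ for any conditioning variable, because $H(O_\cB|O_\Bc,E)\le\sum_{i\in\cB}H(O_i|O_1,\dots,O_{i-1},E)$. For any random variable $A$,
\begin{align}
J(O|E,A)-J(O|E)=\sum_\cB\lambda_\cB I(O_\cB;A|O_\Bc,E)-I(O_\cU;A|E).\label{eq:step}
\end{align}
We follow $J$ through the protocol. At each channel use, we first add $\tilde Z_t$ to $E$ and then add the legitimate outputs to the $O_i$. Note that $(O_\Bc,E)$ determines the inputs of the terminals in $\Bc$.

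\emph{Public messages.} Let $A$ be a message from terminal $i$. The last term of \eqref{eq:step} equals $H(A|E)$. The mutual information indexed by $\cB$ is zero if $i\notin\cB$, and at most $H(A|E)$ otherwise. Hence $J$ does not increase.

\emph{Detector outputs.} For $A=\tilde Z_t$, we have
\begin{align}
I(O_\cU;\tilde Z_t|E)&=\tilde\gamma\Pr\{X_t\ne0\}-\Delta_t,\label{eq:det1}\\
I(O_\cB;\tilde Z_t|O_\Bc,E)&\le\tilde\gamma\Pr\{\emptyset\ne\cS(X_t)\subseteq\cB\}.\label{eq:det2}
\end{align}
To obtain \eqref{eq:det1}, write the mutual information as a difference of divergences from $\tilde Q_0$. To obtain \eqref{eq:det2}, bound it by the expected divergence between the detector's laws under $X_t$ and $X_t\setminus\cB$. These laws agree unless $\emptyset\ne\cS(X_t)\subseteq\cB$. By \eqref{eq:step}, $J$ increases by at most
\begin{align}
\Delta_t-\tilde\gamma\sum_{x\ne0}\Pr\{X_t=x\}\lambda[\cS(x)].
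\end{align}

\emph{Legitimate outputs.} By \eqref{eq:channel}, $H(O_\cU|E)$ increases by $\sum_jH(Y_{j,t}|X_t)$. The term $H(O_\cB|O_\Bc,E)$ increases by $\sum_{j\in\cB}H(Y_{j,t}|X_t)-I(O_\cB;Y_{\Bc,t}|O_\Bc,E)$. The entropies cancel, so $J$ increases by
\begin{align}
\sum_\cB\lambda_\cB I(O_\cB;Y_{\Bc,t}|O_\Bc,E)\le\sum_\cB\lambda_\cB\,\E D^\eta_\cB(X_t),\label{eq:ystep}
\end{align}
where, for any $\eta\in(0,1)$,
\begin{align}
D^\eta_\cB(x):=\sum_{j\notin\cB}D\big(P_{j,x}\,\big\|\,(1-\eta)P_{j,x\setminus\cB}+\eta P_{j,0}\big).
\end{align}
The inequality holds because the reference distributions are determined by $(O_\Bc,E)$. The quantity $D^\eta_\cB(x)$ is finite, vanishes at $x=0$, and is at most $D_\cB(x)-m\log(1-\eta)$.

\emph{Keys.} At the end of the protocol, apply \eqref{eq:step} with $A=\bK$ and use $J(O|E,\bK)\ge0$. This gives
\begin{align}
J(O|E)\ge H(\bK|E)-\sum_\cB\lambda_\cB H(\bK|O_\Bc,E).
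\end{align}
By \eqref{eq:sec}, $H(\bK|E)\ge H(\bK|\bF,\bZ)\ge\sum_k\log M_k-\delta_n$. The terminals in $\Bc$ hold an estimate of every key whose group is not contained in $\cB$. Fano's inequality therefore gives
\begin{align}
H(\bK|O_\Bc,E)\le\sum_{k:\,\cA_k\subseteq\cB}\log M_k+\log2+\varepsilon_n\sum_k\log M_k.
\end{align}

Combining these bounds with \eqref{eq:Delta} and $\sum_\cB\lambda_\cB\le m$ yields
\begin{align}
\sum_k(\lambda[\cA_k]-m\varepsilon_n)\log M_k+\tilde\gamma\sum_x\pi_n(x)\lambda[\cS(x)]\le\sum_x\pi_n(x)\sum_\cB\lambda_\cB D^\eta_\cB(x)+O(1).\label{eq:finite}
\end{align}
The partition into singletons has $\lambda[\cA_k]=1$ for all $k$, so \eqref{eq:finite} implies $\sum_k\log M_k=O(w)$. The terms containing $\varepsilon_n$ are thus $o(w)$ for every $\lambda$. Dividing by $w$ gives \eqref{eq:outer} with $\tilde\gamma$ and $D_\cB^\eta$ in place of $\gamma$ and $D_\cB$. The same $\rho$ works for all $\lambda$, all $\eta$ and all detectors. These conditions are closed and $\Pi$ is compact, so such a $\rho$ also exists for every limit of achievable tuples. Letting $\eta\to0$ and $\tilde\gamma\to\gamma$ proves \eqref{eq:outer}.

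Suppose now that the protocols are open-loop. Each value of $\bF_{<t}$ specifies a product set of values of the local randomness. Hence the $m$ inputs at time $t$ are independent given $\bF_{<t}$. With $a_t:=\Pr\{X_t\ne0|\bF_{<t}\}$, it follows that
\begin{align}
\Pr\{|\cS(X_t)|\ge2\,|\,\bF_{<t}\}\le m^2a_t^2.
\end{align}
Let $\xi>0$ be the TV distance from $Q_0$ to the convex hull in \eqref{eq:assume}. Pinsker's inequality gives $D(P_{Z_t|\bF_{<t}}\|Q_0)\ge2\xi^2a_t^2$. Using \eqref{eq:Delta} with $\tilde Z_t=Z_t$, and convexity to remove the conditioning on $Z^{t-1}$, we obtain
\begin{align}
\sum_{x:\,|\cS(x)|\ge2}\pi_n(x)\le\frac{m^2(\delta_n+\tau_n)}{2\xi^2}\to0.
\end{align}
Thus $\rho$ lies in the compact set $\Pi_1$, which completes the proof of Theorem~\ref{thm:outer}.

Finally, let $\rho\in\Pi_1$. If $\cS(x)=\{i\}$, then $\lambda[\cS(x)]=0$. Also, $D_\cB(x)$ equals $\sum_{j\notin\cB}D(P_{j,x}\|P_{j,0})$ when $i\in\cB$, and zero otherwise. Since $\sum_{\cB\ni i,\,\cB\not\ni j}\lambda_\cB=\lambda[\{i,j\}]$, the bound \eqref{eq:outer} becomes
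\begin{align}
\sum_k\lambda[\cA_k]R_k\le\sum_{i<j}\lambda[\{i,j\}]c_{ij}(\rho).\label{eq:graph}
\end{align}
The partitions $\{\cB,\Bc\}$ give the converse for \eqref{eq:hub}. The fractional partitions with $\lambda[\cA]=1$ give the converse for \eqref{eq:group}.

\section{Conclusion}\label{sec:concl}
For networks with conditionally independent outputs, we reduced open-loop CSK generation of hub keys and group keys to key generation on a graph. This gave exact capacities for any number of terminals, over finite alphabets satisfying \eqref{eq:assume} and over Gaussian channels. For closed-loop protocols over finite alphabets, we proved an outer bound that charges key for coordination. We identified networks where the bound is tight, both with and without a gain from feedback.

Several questions remain. Firstly, the closed-loop capacity of a general network is not determined here, and Example~\ref{ex:binary} shows that it can be far above the open-loop value. Secondly, Lemma~\ref{lem:link} and \eqref{eq:graph} apply to arbitrary demands, but we have matched them only for hub keys and group keys. Thirdly, our scheme needs the receivers to speak, so it does not close the gap for the silent receiver of \cite{ZZZ}. Finally, it would be useful to allow Willie's noise to be correlated with that of the terminals.

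\appendices
\section{Proof of Lemma \ref{lem:covert}}\label{app:covert}
The preamble slots and the frames are mutually independent, so their divergences add. Put $s:=\ell\alpha^2$, which tends to zero. Each preamble slot contributes $O(s)$, and together they contribute $O(T_0s)=o(n\alpha^2)$.

Consider one frame, and let $\sigma\in[G]^m$ be the slots chosen in it. Given $\sigma$, Willie's outputs in slot $h$ are i.i.d.\ with a law that we write as $(1+u_{\sigma,h})Q_0$. Define $\phi_i:=\sum_{x:\cS(x)=\{i\}}\rho(x)(Q_x/Q_0-1)$. Then
\begin{align}
u_{\sigma,h}=G\alpha\sum_{i:\,\sigma_i=h}\phi_i+O(\alpha^2),\qquad
\E_\sigma u_{\sigma,h}=\alpha\sum_i\phi_i+O(\alpha^2),\label{eq:u}
\end{align}
where the remainders are measured in $L^4(Q_0)$. Let $\E_0$ denote expectation under innocent outputs, so that $\E_0u_{\sigma,h}=0$. Let $\Gamma_\sigma$ be the likelihood ratio of the frame given $\sigma$, and let $\Gamma:=\E_\sigma\Gamma_\sigma$.

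With $\sigma'$ an independent copy of $\sigma$,
\begin{align}
\E_0\Gamma^2&=\E_{\sigma,\sigma'}\prod_{h\in[G]}\big(1+\E_0[u_{\sigma,h}u_{\sigma',h}]\big)^\ell\nonumber\\
&=1+\ell\sum_h\E_0\big[(\E_\sigma u_{\sigma,h})^2\big]+O(s^2)
=1+Gs\chi(\rho)+o(s).\label{eq:second}
\end{align}
For $k\in\{0,\dots,4\}$, we have $\E_0(1+u_{\sigma,h})^k=1+\binom k2\E_0u_{\sigma,h}^2+O(\alpha^3)$. Therefore
\begin{align}
\E_0\Gamma_\sigma^k=1+\binom k2\ell\sum_h\E_0u_{\sigma,h}^2+o(s).
\end{align}
In the binomial expansion of $\E_0(\Gamma_\sigma-1)^4$, both explicit terms cancel, leaving $o(s)$. By convexity, $\E_0(\Gamma-1)^4=o(s)$. The Cauchy--Schwarz inequality and \eqref{eq:second} then give $\E_0|\Gamma-1|^3=o(s)$.

For all $y\ge0$,
\begin{align}
y\log y\le(y-1)+\tfrac12(y-1)^2+\tfrac12|y-1|^3.
\end{align}
For $y\ge1$ this follows from Taylor's theorem. For $y\le1$ it follows from the series $y\log y-(y-1)=\sum_{k\ge2}(1-y)^k/(k(k-1))$. Hence one frame contributes $\E_0[\Gamma\log\Gamma]\le\frac12Gs\chi(\rho)+o(s)$. Summing over the $T$ frames proves the lemma.

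\section{Proof of Lemma \ref{lem:link}}\label{app:link}
Define $\tilde c_{i\to j}$ as $c_{i\to j}(\rho)$ computed from the flattened outputs. By \eqref{eq:flat}, we can choose $b$ and $G$ large and $\eta>0$ small so that, on every link,
\begin{align}
(1-\eta)^2(1-1/G)^{m-1}\tilde c_{i\to j}>\theta c_{i\to j}(\rho).\label{eq:slack}
\end{align}
Draw all matrices independently and uniformly. We analyze an \emph{ideal} protocol, in which the schedules are encrypted with the true seeds and are therefore decrypted correctly. In this protocol, the inputs and all hashed strings are independent of the matrices. The actual protocol coincides with it unless a seed is decoded incorrectly.

\subsection{Reliability}
Fix a link $(i,j)$ and one of its two strings. Let $N$ be the length of the string and $q$ the number of extracted bits. The string has at most $T$ pieces, each associated with a slot in which $i$ was active. Define the \emph{score} of a piece $(v_t)$ as
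\begin{align}
\sum_t\log\big(2^b\tilde P_{j,X_{i,t}e_i}(v_t)\big),
\end{align}
where $t$ runs over that slot. Terminal $i$ lists all strings that have some set of pieces with total score at least $(q+3T)\log2$. It looks for a unique listed string consistent with the published bits.

For a uniform string and a fixed set of pieces, the exponential of the total score has mean one. By Markov's inequality and a union bound over the sets of pieces, the list has at most $2^T2^{N-q-3T}$ members. A wrong string matches the $N-T-q$ published bits with probability $2^{-(N-T-q)}$. The probability of a false match is therefore at most $2^{-T}$.

It remains to show that the true string is listed. Consider a slot in which only $i$ is active. The corresponding piece consists of actual flattened outputs. Its score is a sum of $\ell$ independent, bounded terms, each with mean $G\alpha\tilde c_{i\to j}$. A term is zero when $X_{i,t}=0$, so its variance is $O(\alpha)$. By Bernstein's inequality, the score is at least
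\begin{align}
\beta_{ij}:=(1-\eta)\ell G\alpha\tilde c_{i\to j}
\end{align}
except with probability $e^{-\Omega(\ell\alpha)}$. Since $\ell\alpha=\Theta(n^{1/4}/\log n)$, this bound holds in all such slots outside an event of negligible probability.

For the seed, the total score is then at least $T_0\beta_{ij}=\Theta(n^{3/8}/\log n)$, while the threshold is $O(n^{1/4})$. For the link key, terminal $i$ is alone in its slot with probability $(1-1/G)^{m-1}$, independently over frames. By Hoeffding's inequality, it is alone in at least $(1-\eta)(1-1/G)^{m-1}T$ frames, except with probability $e^{-\Omega(T)}$. The score of these frames exceeds the threshold for large $n$, by \eqref{eq:slack} and $T=o(n\alpha)$. Thus the expected error probability is negligible.

\subsection{Secrecy}
Let $\sigma$ collect the schedules, and let $\tilde{\mathbf Y}$ collect all flattened outputs. Given $\sigma$, the outputs at different times are independent. At each time, the joint law $P(y,z)$ of the flattened outputs and Willie's output is $\PU(y)Q_0(z)+O(\alpha)$. Hence
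\begin{align}
\sum_{y,z}\frac{P(y,z)^2}{\PU(y)P(z)}=1+\sum_{y,z}\frac{(P(y,z)-\PU(y)P(z))^2}{\PU(y)P(z)}=1+O(\alpha^2).\label{eq:letter}
\end{align}
Let $\bv$ be the concatenation of all hashed strings. Given $\sigma$, it consists of \emph{distinct} coordinates of $\tilde{\mathbf Y}$ and fresh uniform bits, because a slot claimed by two incoming links is used for neither. Data processing and \eqref{eq:letter} give
\begin{align}
\E\big[1+\chi^2(P_{\bv|\bZ\sigma}\|\PU)\big]\le(1+O(\alpha^2))^n=O(1).\label{eq:chiv}
\end{align}

We now apply the leftover hashing argument \cite{BBCM} to all strings at once. Let $P$ be any law of $\bv$, and let $\hat P(\zeta):=\E_P(-1)^{\zeta\cdot\bv}$. Parseval's identity gives $\sum_\zeta\hat P(\zeta)^2=1+\chi^2(P\|\PU)$. If $\mathsf H$ is the block diagonal matrix formed from the hashing matrices, it also gives
\begin{align}
\chi^2(P_{\mathsf H\bv}\|\PU)=\sum_{a\ne0}\hat P(\mathsf H^\top a)^2.
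\end{align}
Group the vectors $a$ by their set $\mathcal I\neq\emptyset$ of nonzero blocks, and let $N_{\mathcal I}$ be the total length of the strings in $\mathcal I$. A group contains at most $2^{N_{\mathcal I}-T}$ vectors. For each of them, $\mathsf H^\top a$ is uniform over the $2^{N_{\mathcal I}}$ vectors supported on these strings. There are at most $2m^2$ strings, so
\begin{align}
\E_{\mathsf H}\,\chi^2(P_{\mathsf H\bv}\|\PU)\le2^{2m^2-T}\big(1+\chi^2(P\|\PU)\big).
\end{align}
Apply this with $P=P_{\bv|\bZ\sigma}$, and use \eqref{eq:chiv} and $4V^2\le\chi^2$. On average over the matrices, the law of $(\mathsf H\bv,\bZ,\sigma)$ is within TV distance $O(2^{-T/2})$ of $\PU\times P_{\bZ\sigma}$.

The vector $\mathsf H\bv$ consists of the published hash bits, the seeds and the link keys. For fixed $\sigma$, replacing each seed by the corresponding encrypted schedule is a bijection. The same TV bound therefore holds with $(\bK,\bF)$ in place of $\mathsf H\bv$. Fix matrices for which the sum of this distance and the error probability is at most its mean. Passing to the actual protocol changes each quantity by at most the probability of a seed error. The discussion has $O(n)$ bits by construction, and the lemma follows.

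\section{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}
For achievability, fix $p$, restrict the inputs to $\{0,a,-a\}$, and set $\rho(\pm ae_i):=p_i/(h_i^2a^2)$. Then $c_{i\to j}(\rho)=p_ig_{ji}^2/h_i^2$, and
\begin{align}
\chi(\rho)=\sum_{i,i'\in\mathcal T}\frac{4p_ip_{i'}}{h_i^2h_{i'}^2a^4}\big(\cosh(h_ih_{i'}a^2)-1\big)\to2\quad\text{as }a\to0.
\end{align}
Given $\theta<1$, fix $a>0$ with $\chi(\theta\rho)<2$. Section~\ref{sec:ach} uses finiteness of the output alphabets in three places, which we treat as follows.
\begin{itemize}
\item For flattening, take the first $b$ binary digits of $\Phi(Y_j)$, where $\Phi$ is the standard Gaussian distribution function. These quantizers are nested and generate the Borel sets, so \eqref{eq:flat} holds.
\item Appendix~\ref{app:covert} needs only $Q_x/Q_0\in L^4(Q_0)$, which holds for Gaussian shifts.
\item In \eqref{eq:letter}, the sum over $z$ becomes an integral. We have $P(z)\ge(1-O(\alpha))Q_0(z)$ and $|P(y,z)-\PU(y)P(z)|\le O(\alpha)\sum_xQ_x(z)$. The estimate follows because $Q_x/Q_0\in L^2(Q_0)$.
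\end{itemize}

For the converse, use Section~\ref{sec:conv} with a constant detector, so that $E=\bF_{<t}$ at time $t$. Let $\bar X_{i,t}:=\E[X_{i,t}|E]$ and $v_i:=\sum_t\E(X_{i,t}-\bar X_{i,t})^2$. In \eqref{eq:ystep}, remove the quantizers by data processing. As the reference distribution, use the output law when each $X_{i,t}$ with $i\in\cB$ is replaced by $\bar X_{i,t}$. The inputs are independent given $E$, so the cross terms vanish. The total increase of $J$ is therefore at most
\begin{align}
\sum_\cB\lambda_\cB\sum_{i\in\cB\cap\mathcal T}\ \sum_{j\notin\cB}\tfrac12g_{ji}^2v_i.\label{eq:gJ}
\end{align}
Let $s:=\frac1n\sum_t\E(\sum_ih_iX_{i,t})^2$. Conditional independence also gives $\sum_ih_i^2v_i\le ns$. The average law $\bar Q$ has second moment $1+s$, so the Gaussian maximum entropy bound yields
\begin{align}
\tau_n\ge nD(\bar Q\|Q_0)\ge\tfrac n2\big(s-\log(1+s)\big).
\end{align}
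Hence $s\to0$ and $ns\le(2+o(1))w$. Along a subsequence, $h_i^2v_i/(2w)\to p_i$ with $\sum_ip_i\le1$. Using \eqref{eq:gJ} in place of the sum on the right of \eqref{eq:finite} gives \eqref{eq:graph} with the stated weights. Increasing $p$ to a probability vector preserves these inequalities.

\section{Proof of Corollary \ref{cor:tight}}\label{app:cor}
Claim i) follows from Theorem~\ref{thm:outer} and \eqref{eq:graph}, since $\Pi=\Pi_1$.

For the other claims we may assume $d<\infty$. Take $\rho$ from Theorem~\ref{thm:outer}. Let $\rho'$ be its restriction to solo pulses, and let $\mu:=|\rho|-|\rho'|$. The triangle inequality gives $\sqrt{\chi(\rho')}\le\sqrt2+\mu\sqrt{\chi_{\max}}$. Thus $\rho^\circ:=\rho'/(1+\mu\nu/\kappa)$ lies in $\Pi_1$. Since $\sum_{i<j}c_{ij}(\rho^\circ)\le d|\rho^\circ|\le d\kappa$,
\begin{align}
\sum_{i<j}\big(c_{ij}(\rho')-c_{ij}(\rho^\circ)\big)\le\mu\nu d,\label{eq:shrink}
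\end{align}
and every summand is nonnegative.

For a MAC, applying \eqref{eq:outer} to the partition $\{\{i\},\cU\setminus\{i\}\}$ gives
\begin{align}
R_i\le c_{i\to m}(\rho')+\sum_{x:\,i\in\cS(x),\,|\cS(x)|\ge2}\rho(x)\big(D_{\{i\}}(x)-\gamma\big).\label{eq:mac}
\end{align}
With two users, the last sum is at most $\mu(d-\gamma)$. By \eqref{eq:shrink}, $R_i\le c_{i\to m}(\rho^\circ)+\mu((1+\nu)d-\gamma)$, which proves Claim ii).

In Claim iii), the last sum in \eqref{eq:mac} is nonpositive. The quadratic form $\chi$ has coefficients $\sum_zQ_x(z)Q_{x'}(z)/Q_0(z)-1\ge0$. Hence $\chi(\rho')\le\chi(\rho)$, so $\rho'\in\Pi_1$ and the claim follows.

For Claim iv), the partition into singletons in \eqref{eq:outer} gives $\gamma\mu\le md\kappa$. Now let $\lambda$ attain the minimum in \eqref{eq:group} at $\rho^\circ$. By \eqref{eq:outer} and \eqref{eq:shrink},
\begin{align}
R\le\sum_{i<j}\lambda[\{i,j\}]c_{ij}(\rho')+\mu md\le\Col(\cA)+\mu(\nu+m)d.
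\end{align}
Substituting the bound on $\mu$ completes the proof.

\section{Proofs of Theorem \ref{thm:price} and Example \ref{ex:binary}}\label{app:price}
For the converse of Theorem~\ref{thm:price}, use \eqref{eq:mac} with $D_{\{i\}}(x)\le d_i$, and set $p_\cS:=\sum_{x:\cS(x)=\cS}\rho(x)/\kappa$. These weights sum to at most one. Any remaining mass can be placed on a singleton.

For achievability we prove a more general statement. A \emph{mode} is a nonempty set $\cS$ of users, together with rates $r_i>\gamma$ for $i\in\cS$, that has the following property. For all large $N$, there is a multiple access code of length $N$ in which user $i\in\cS$ sends $\lfloor Nr_i/\log2\rfloor$ bits, the other users are idle, the joint input is never $0$, and the average error probability is $e^{-\Omega(N)}$.

\begin{lemma}\label{lem:mode}
Consider a MAC satisfying \eqref{eq:channel} and \eqref{eq:assume} with a saturating warden, in which every user has a solo pulse $x$ with $P_{m,x}\ne P_{m,0}$. Then $\Ccl_\hub$ contains the convex hull of $\Col_\hub$ and the points $\big(\kappa(r_i-\gamma)\mathbf 1\{i\in\cS\}\big)_i$ of all modes.
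\end{lemma}

\begin{proof}
Fix a finite convex combination and a small $\eta>0$. Let $\alpha=1/(\sqrt n\log n)$, $\beta:=\kappa\alpha$ and $\tau_n:=(1+\eta)n\alpha^2$. On the first $\lfloor\eta n\rfloor$ channel uses, apply Lemma~\ref{lem:link} with some $\rho\in\Pi_1$ that gives every user a link. Each user then shares a \emph{stock} of $\Theta(n\alpha)$ key bits with the hub. Divide the remaining time according to the convex combination. On the segments assigned to open-loop points, apply Lemma~\ref{lem:link} again, with $\theta=1-\eta$, and add the keys to the stocks.

Divide the segment of each mode into a constant number of rounds of length $n'=\Theta(n)$. Take this number large enough that
\begin{align}
q:=\lceil(1+2\eta)n'\beta\gamma/\log2\rceil
\end{align}
is smaller than every initial stock. Draw $2^q$ patterns in $\{0,1\}^{n'}$ with i.i.d.\ Bernoulli$(\beta)$ entries. Regard them as codewords for the binary-input channel with output laws $Q_0$ and $Q_1$, and let $Q^{(\beta)}:=(1-\beta)Q_0+\beta Q_1$.

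The one-shot soft covering bound \cite{Cuff} states that, for every threshold $u$, the expected TV distance between the output law of a uniformly chosen codeword and $(Q^{(\beta)})^{n'}$ is at most
\begin{align}
\Pr\{\imath>u\}+\tfrac12\sqrt{e^u/2^q}.
\end{align}
Here $\imath$ is the information density of an i.i.d.\ input and its output. It is a sum of $n'$ independent bounded terms, each with mean at most $\beta\gamma$ and variance $O(\beta)$. For $u=(1+\eta)n'\beta\gamma$, the bound is negligible by Bernstein's inequality. So is the expected fraction of patterns with fewer than $N:=\lfloor(1-\eta)n'\beta\rfloor$ ones. Fix patterns for which both quantities are negligible.

In each round, the hub draws a uniform pattern index. It publishes the index once for each user in $\cS$, encrypted with $q$ bits that are removed from that user's stock. The users send fresh uniform messages with the code of the mode, placed on the first $N$ ones of the pattern. They send fixed nonzero symbols on any further ones, and $0$ elsewhere. If the pattern has too few ones, they truncate the code, and we count an error. The messages are added to the stocks. For small $\eta$ we have $(1-\eta)r_i>(1+2\eta)\gamma$, so no round reduces a stock. The final stocks are the keys.

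Compare this protocol with an ideal one in which all estimates are correct, and the keys and discussion of the open-loop segments are exactly uniform and independent of Willie's outputs. The number of segments and rounds is constant, so the two protocols are at negligible TV distance. In the ideal protocol, Willie's output in a round depends only on the index, because he is saturating. All stock bits are therefore uniform and jointly independent of the indices, of $\bZ$ and of the open-loop discussion. Each stock bit is used once, either for encryption or in a final key. Hence $(\bK,\bF)$ is exactly uniform and independent of $\bZ$. By \eqref{eq:tvkl}, $S(\cC)$ is negligible for the actual protocol.

Willie's law is at negligible TV distance from a product of hopping process laws and copies of $(Q^{(\beta)})^{n'}$. Each factor has divergence at most $(1+o(1))\alpha^2$ per channel use, by Lemma~\ref{lem:covert} and $\kappa^2\chi^2(Q_1\|Q_0)=2$. Since $-\log Q_0^n=O(n)$ uniformly, \eqref{eq:cont} gives $L(\cC)\le(1+o(1))n\alpha^2\le\tau_n$ for large $n$. Each round adds $n'\beta((1-\eta)r_i-(1+2\eta)\gamma)-O(1)$ nats to the stock of user $i\in\cS$. Letting $\eta\to0$ proves the lemma.
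\end{proof}

To finish the proof of Theorem~\ref{thm:price}, fix $p$ in \eqref{eq:price}. Removing a user with $d_i\le\gamma$ from a set of size at least two lowers none of the bounds. We may therefore assume that $d_i>\gamma$ for all members of such sets. Singletons correspond to points of $\Col_\hub$. The mixture in the hypothesis is an input distribution on nonzero symbols whose mutual information over $W_i$ equals $d_i$. By the channel coding theorem, each remaining set is a mode for any rates $r_i\in(\gamma,d_i)$. Apply Lemma~\ref{lem:mode} and let $r_i\to d_i$.

In Example~\ref{ex:binary}, when one user holds the symbol $1$, the other sees a Z-channel with crossover probability $1/2-\epsilon$. Its capacity is at least $\log(5/4)>0.22$. Exchanging the two roles halfway gives a mode with $r_1=r_2=0.11$, and Lemma~\ref{lem:mode} applies.

\end{document}
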